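# Chaos and exponential width in mean-field hinge loss classification: a linearly separable example

Claude

*Autonomous unpublished manuscript*

## Abstract

Pellegrini and Biroli solved the mean-field dynamics of a bias-free shallow ReLU network trained with the hinge loss on spherical, linearly separable data. The outcome is a linear classifier whose direction does not depend on the output scale $\alpha$. The reduction to a linear classifier needs only symmetry under inversion. We show that under this weaker hypothesis the solution can be chaotic. In every large dimension $d$ we construct a symmetric, linearly separable distribution on $O(d)$ points of the sphere, with exponentially small margin and very unequal probabilities, on which training iterates an expanding map of an interval. The learned direction then varies by a constant angle within every subinterval of $1\le\alpha\le2$ of length $e^{-cd}$. Consequently, for most $\alpha$ in this range, a network needs exponentially many nodes to reproduce the final mean-field classifier to a small constant accuracy on Gaussian test inputs. In the lazy limit, polynomially many nodes suffice on the same data.

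## 1 Introduction

Mean-field theory replaces a wide network by a density of nodes [2, 3, 4]. It is useful to the extent that networks of reasonable width follow it until training ends. General error bounds grow exponentially with the training time [5], so much of what is understood about long times comes from solvable models.

One such model is due to Pellegrini and Biroli [1]. They consider a single hidden layer of ReLU nodes, the hinge loss, and spherical data labeled by a halfspace. The mean-field output is linear in the input at all times. The scale $\alpha$, which interpolates between rich and lazy learning [6], changes only the speed along a fixed trajectory. The corrections for $M$ nodes are estimated to be of order $M^{-1/2}$.

The first of these facts holds for all data invariant under $(x,y)\mapsto(-x,-y)$. Training then minimizes a convex function of a single vector, without saddles or spurious minima. It is natural to expect that the outcome still depends mildly on $\alpha$, and that moderate widths still reproduce it. We show that both expectations can fail exponentially.

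**Contribution.** Sec. 2 reduces the dynamics on symmetric data to a perceptron flow with a moving threshold. In Sec. 3.1 we construct a separable distribution on $O(d)$ points, with margin at least $e^{-O(d)}$ and probabilities at least $e^{-O(d^2)}$, on which the learned direction depends chaotically on $\alpha\in[1,2]$. In Sec. 3.2 we prove that the lazy limit is stable on every finitely supported, symmetric, separable distribution on the sphere. The width needed there is polynomial in the dimension, the number of points and the logarithm of the inverse margin. In Sec. 3.3 we prove that on our example, for most $\alpha\in[1,2]$, the width needed is $e^{\Omega(d)}$. Both width statements concern agreement with the final mean-field classifier on Gaussian test inputs.

**Related works.** The equivalence of bias-free ReLU networks and linear networks on symmetric data is developed in [7, 8, 9]. Our reduced equation is an instance of the time-rescaled mirror flows of Azulay et al. [10].

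Long-time upper bounds on finite-width errors are known mainly for the square loss, under conditions on the landscape or on the decay of the loss [11, 12, 13]. An exponential separation of width requirements in regression appears in [14]. Chaotic training caused by large step sizes is studied in [15]. In our example time is continuous, the loss is convex in the learned vector, and the sensitivity holds throughout an interval of $\alpha$. We know of no earlier example of this kind.

The construction borrows Bregman projections [16] and the classical device of turning a vector by many nearly parallel projections, used for instance by Hundal [17]. The analysis uses the Lasota–Yorke inequality [18].

## 2 Mean-field equation for inversion-symmetric data

We call a distribution *symmetric* if it gives probability $\pi_k/2>0$ to each of $(z_k,+1)$ and $(-z_k,-1)$, where $z_1,\dots,z_K$ are unit vectors in $\mathbb R^d$. Its *margin* is $\mu=\max_{|w|=1}\min_k w\cdot z_k$.

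The network is that of [1], with unit hinge and with the factor $1/\sqrt d$ absorbed in the input:

$$
F(x)=\frac{\alpha}{M}\sum_{i=1}^M\Big[a_i\,\sigma(w_i\cdot x)-a_i(0)\,\sigma(w_i(0)\cdot x)\Big],\qquad \sigma(s)=\max(s,0).
$$

The parameters start as independent standard Gaussians and follow the gradient flow of $\langle\sigma(1-yF(x))\rangle_{x,y}$. Multiplying them by $\sqrt\alpha$ removes $\alpha$ from the output and, up to the unit of time, from the dynamics. In these *rescaled variables*, $\alpha$ is only the variance of the initialization.

As in [1], the mean-field solution is the one that treats the two members of each pair equally. Appendix A.1 shows that its output is $F(x)=v\cdot x$, where, after a change of time,

$$
v=\sqrt{\alpha+|p|^2}\;p,\qquad \frac{dp}{d\tau}=\sum_k\pi_k u_k z_k,\qquad p(0)=0. \tag{1}
$$

Here $u_k=1$ if $z_k\cdot v<1$, $u_k=0$ if $z_k\cdot v>1$, and $u_k\in[0,1]$ at equality. Equation (1) has a unique solution. The clock $\gamma$ of [1] is given by $|p|=\sqrt\alpha\sinh\gamma$. We write $v_\alpha$ for the limit of $v$ at the end of training.

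We compare classifiers on the Gaussian inputs of [1], through

$$
\operatorname{dis}(F,G)=\mathbb P_{x\sim\mathcal N(0,I)}\big(\operatorname{sign}F(x)\ne\operatorname{sign}G(x)\big).
$$

We identify $v$ with the function $v\cdot x$, so that $\operatorname{dis}(v,v')=\angle(v,v')/\pi$.

## 3 Analysis of a linearly separable example

### 3.1 Sensitivity of the infinite-width solution

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every large $d$, there is a symmetric distribution $P_d$ with $K\le Cd$, $\mu\ge e^{-Cd}$ and $\min_k\pi_k\ge e^{-Cd^2}$ that has the following properties. For each $\alpha\in[1,2]$, the limit $v_\alpha$ exists and has zero loss. For every interval $I\subset[1,2]$ with $|I|\ge e^{-cd}$, every $w\neq0$ and every $s\ge e^{-cd}$,*

$$
\big|\{\alpha\in I:\ \angle(v_\alpha,w)\le s\}\big|\le Cs\,|I| . \tag{2}
$$

Taking $s=1/(2C)$ shows that the learned direction moves by a constant angle inside each of exponentially many disjoint intervals. The predicted label of a Gaussian test point therefore changes exponentially many times, in expectation, as $\alpha$ goes from 1 to 2.

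We describe the mechanism here. The proof is in Appendices A.2–A.5.

When $|p|$ is large, $v$ is close to $V(p)=|p|\,p$. The Jacobian of $V$ is

$$
H(p)=|p|\,\big(I+\hat p\hat p^{\top}\big),\qquad \hat p=p/|p|. \tag{3}
$$

If the probabilities decrease fast enough, the examples act one at a time. Each pushes $p$ along a straight line until it is satisfied. On a small perturbation of $p$, this acts as a projection that is orthogonal for $H$ at the endpoint. In the lazy limit the corresponding metric is constant, and perturbations cannot grow. Here the metric changes from one projection to the next.

We exploit this change in an *amplifier*. It turns a radial perturbation into a transverse one, moves $p$ outward, turns the perturbation back, and moves $p$ inward along a chord. During the inward move the clock $\gamma$ runs backward, which never happens for spherical data. The relative perturbation of $|p|$ is multiplied by a factor $\lambda>1$. Each amplifier uses two fresh dimensions, which allows all earlier examples to remain satisfied.

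A second device, the *fold*, contains an example that acts on perturbations of one sign only. A fold followed by several amplifiers applies a tent-shaped expanding map to the relative perturbation. The distribution $P_d$ writes $\alpha$ into this perturbation, iterates the map $\Theta(d)$ times, and converts the result into an angle.

### 3.2 Stability of lazy learning

By the lazy limit we mean the network linearized at initialization [6]:

$$
F(x)=\langle\xi,\phi(x)\rangle,\qquad \phi(x)=\sqrt{2/M}\,\big(\sigma(w_i\cdot x),\ a_i\mathbf 1_{w_i\cdot x>0}\,x\big)_{i\le M}.
$$

The vector $\xi$ follows the gradient flow of the hinge loss from $\xi=0$. The mean-field counterpart is (1) with $v=p$. We denote the two final outputs by $F^M_{\rm lazy}$ and $v_{\rm lazy}$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every symmetric distribution with margin $\mu>0$ and every $s\in(0,1)$,*

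$$
M\ge\Big(\frac{2Kd\,\ln(e/\mu)}{s}\Big)^{C}\quad\Longrightarrow\quad \mathbb P\big(\operatorname{dis}(F^M_{\rm lazy},v_{\rm lazy})\le s\big)\ge1-s .
$$

The proof, in Appendix A.6, shows that finite width acts as a small change of metric, whose effect is bounded by the length of the trajectory. The bound does not involve the probabilities $\pi_k$. On $P_d$ it is polynomial in $d$. Thus the small margin and the rare examples of $P_d$ do not by themselves force a large width.

### 3.3 Finite number of nodes in the rich regime

At finite width the gradient flow is a differential inclusion and may have several solutions. Fix any measurable rule that assigns a trajectory to the rescaled initial weights, and let $F^M_t$ be the output along it.

**Theorem 3.** *Train on $P_d$, with $\alpha$ uniform in $[1,2]$. There is an absolute constant $C'$ such that, for every $M$ and every $s\ge e^{-cd}$,*

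$$
\mathbb P\Big(\limsup_{t\to\infty}\operatorname{dis}(F^M_t,v_\alpha)\le s\Big)\le C'\Big(s+e^{-cd}\sqrt{Md}\Big).
$$

*The probability is over $\alpha$ and the initialization. In particular, there is an absolute $s_0>0$ such that, for $s=s_0$, large $d$ and every $M\le e^{cd}$, this probability is at most $0.01$.*

*Proof.* We use a testing argument in the manner of Le Cam. Divide $[1,2]$ into intervals $I$ of length between $e^{-cd}$ and $2e^{-cd}$, with left endpoints $\alpha_I$. The rescaled initial weights have law $Q_\alpha=\mathcal N(0,\alpha)^{\otimes M(d+1)}$. For $\alpha\in I$,

$$
\mathrm{KL}(Q_\alpha\|Q_{\alpha_I})=\frac{M(d+1)}2\Big(\frac{\alpha}{\alpha_I}-1-\ln\frac{\alpha}{\alpha_I}\Big)\le\frac{M(d+1)|I|^2}{4}.
$$

By Pinsker's inequality, replacing $Q_\alpha$ by $Q_{\alpha_I}$ changes the probability in the theorem by $O(e^{-cd}\sqrt{Md})$.

After this replacement, and conditionally on $\alpha\in I$, the trajectory is independent of $\alpha$. Fix the trajectory. If the event holds for both $\alpha$ and $\alpha'$, the triangle inequality gives $\angle(v_\alpha,v_{\alpha'})\le2\pi s$. By (2), the event holds on at most a fraction $2\pi Cs$ of $I$. ∎

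The proof uses only that training sees $\alpha$ through the initial weights. It therefore also covers gradient descent and stochastic gradient descent, with any step sizes fixed in the rescaled variables.

## 4 Discussion

The solution of [1] rests on two symmetries with different roles. Inversion symmetry makes the mean-field network linear. Spherical symmetry confines the learned vector to a line, along which it only moves outward. Our example keeps the first symmetry and linear separability. It shows that these two assumptions imply neither a mild dependence on $\alpha$ nor the accuracy of the final mean-field classifier at any subexponential width. Theorems 2 and 3 also give an exponential separation between lazy and rich learning on the same data.

The example is a worst case. The constants $c$ and $s_0$ are small, and the rare examples make training very long. Disagreement is measured on Gaussian inputs, since all the $v_\alpha$ agree on the support of $P_d$. We have not proved an upper bound on the width at finite $\alpha$. We also do not know whether the same behavior occurs for polynomially many examples of equal weight.

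## A Explicit calculations

### A.1 Derivation of the reduced equation

Put $g=\sum_k\pi_ku_kz_k$. If $w$ is orthogonal to no $z_k$, exactly one member of each pair activates the node, so $\langle u\,\mathbf 1_{w\cdot x>0}\,yx\rangle=g/2$. In suitable time units the node equations are

$$
\dot a=g\cdot w,\qquad \dot w=a\,g .
$$

They are linear, with a propagator $S$ common to all nodes. The density remains a centered nondegenerate Gaussian, so the excluded hyperplanes have no mass. Moreover $\mathbb E[a|w\cdot x|]=0$, and hence $F(x)=\frac12\mathbb E[aw]\cdot x$.

Let $\mathsf J=\operatorname{diag}(1,-1,\dots,-1)$ and $o=(1,0,\dots,0)$. The node equations give $S\mathsf JS^\top=\mathsf J$. Since $I=2oo^\top-\mathsf J$, the covariance in rescaled variables is

$$
\alpha SS^\top=2(q,p)(q,p)^\top-\alpha\mathsf J,\qquad (q,p):=\sqrt\alpha\,So .
$$

It follows that $v=qp$, $q^2=\alpha+|p|^2$ and $\dot p=qg$. Setting $d\tau=q\,dt$ gives (1). Conversely, a solution of (1) determines $S$ and thus a mean-field solution.

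Solutions of (1) exist because its right side is bounded, convex-valued and upper semicontinuous. For two solutions, let $\Delta=(p-\tilde p)\cdot(v-\tilde v)$. The map $p\mapsto v$ is smooth, with symmetric Jacobian at least $\sqrt\alpha\,I$. Hence $\Delta\ge\sqrt\alpha|p-\tilde p|^2$, and on bounded time intervals

$$
\Delta'=2(p'-\tilde p')\cdot(v-\tilde v)+O(|p-\tilde p|^2).
$$

The first term is nonpositive by convexity of the hinge, so Gronwall's lemma gives uniqueness. Uniqueness and compactness give continuity in $\alpha$ at each time. In particular $v_\alpha$ is measurable in $\alpha$.

### A.2 Calculation of the stage maps

In this subsection $y$ denotes a rescaled position. A *wall* $(\zeta,b)$ is the condition $\zeta\cdot V(y)\ge b$, where $V(y)=|y|y$. A list of walls and a point $y_0$ define a polygonal *chain*

$$
y_j=y_{j-1}+s_j\zeta_j ,
$$

where $s_j\ge0$ is the least value for which $y_j$ satisfies wall $j$. If $s_j>0$ and $y_j\neq0$, the implicit function theorem shows that $y_j$ is locally a smooth function of $y_{j-1}$. Its derivative is the $H(y_j)$-orthogonal projection with kernel $\mathbb R\zeta_j$.

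A *stage* is a list of walls in a space $E$, with unit entry and exit vectors $\mathbf e,\mathbf e'\in E$. We require the following of the chains from $y_0=(1+x)\mathbf e$, for all small $|x|$.

* **(S1)** The last one or two walls, called *closing*, have $b=0$. Their normals and $\mathbf e'$ form an orthonormal basis of $E$. The other walls, called *ordinary*, have $b>0$. The chain ends at $\Gamma(1+\Phi(x))\mathbf e'$, with $\Phi(0)=0$.
* **(S2)** We have $s_j>0$ for $j\ge2$. Each ordinary wall $j$ holds strictly at every point of the chain beyond $y_j$.
* **(S3)** For $x=0$ we have $\mathbf e\cdot V\ge1$ along the chain, with strict inequality at its end.

We call $\Gamma$ the growth of the stage and $\Phi$ its map.

**Lemma 4 (amplifier).** *There is a stage in $\mathbb R^3$ with a smooth map $A(x)=\lambda x+O(x^2)$ and growth $\Gamma_A$, where $1<\lambda<2$ and $1<\Gamma_A<\lambda^2$.*

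*Proof.* Take an orthonormal basis $\mathbf e',\mathbf t,\mathbf f$, and write vectors of the $(\mathbf e',\mathbf t)$ plane as pairs. For small $\chi>0$ set

$$
\mathbf e=(\cos\chi,-\sin\chi),\quad \mathbf n=(1,\chi),\quad G=1+\tfrac3{10}\chi^2,\quad Y=\mathbf e+(G-\cos\chi)\mathbf n=(G,-h).
$$

Then $0<h<\chi$ and $h=\chi+O(\chi^3)$. Define

$$
N^2=|\mathbf n|^2+\frac{(\mathbf n\cdot Y)^2}{|Y|^2}=2-2\chi^2+O(\chi^4),\qquad \lambda_0=\frac{\sqrt2}{GN}.
$$

We have $\lambda_0^2=1+\frac25\chi^2+O(\chi^4)$ and $G^2\cos\chi=1+\frac1{10}\chi^2+O(\chi^4)$. Fix $\chi$ so small that

$$
G^2\cos\chi>1,\qquad 1<G<\lambda_0^2<4 . \tag{4}
$$

Let $J\ge2$, $\omega=\pi/(2J)$, and

$$
\zeta_j=\sin(j\omega)\frac{\mathbf e}{\sqrt2}-\cos(j\omega)\,\mathbf f\quad(1\le j\le J),\qquad 
\zeta'_j=\cos(j\omega)\frac{\mathbf n}{N}-\sin(j\omega)\,\mathbf f\quad(0\le j<J).
$$

The pair $\mathbf e/\sqrt2,\mathbf f$ is orthonormal for $H(\mathbf e)$. The pair $\mathbf n/N,\mathbf f$ is orthonormal for $H(Y)/|Y|$.

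For small $\nu>0$, consider the following path from $\mathbf e$.

1. Move by $\nu\zeta_1,\dots,\nu\zeta_J$.
2. Move by $(G-\cos\chi)\mathbf n$, a positive multiple of $\zeta_0'$.
3. Move by $\nu\zeta'_1,\dots,\nu\zeta'_{J-1}$.
4. Move along $\mathbf t$, and then along $\mathbf f$, until the corresponding coordinate vanishes. Both coordinates are negative beforehand.

To each move attach the wall whose normal is the direction of the move and which holds with equality at its endpoint. The path is the chain of these walls for $x=0$. The last two thresholds are zero. The others are positive for small $\nu$, because $\zeta_j\cdot\mathbf e>0$ and $\zeta_j'\cdot Y>0$.

Along a move in direction $\tilde\zeta$, the derivative of $\zeta\cdot V$ is $\zeta\cdot H\tilde\zeta$. The following strict inequalities hold at $\nu=0$ and therefore persist for small $\nu$.

* We have $\zeta_i\cdot H(\mathbf e)\zeta_j=\cos((i-j)\omega)>0$. On the segment from $\mathbf e$ to $Y$ we have $\zeta_i\cdot H(y)\mathbf n>0$, because $\mathbf e\cdot\mathbf n$, $\mathbf e\cdot y$ and $\mathbf n\cdot y$ are positive. So each $\zeta_i\cdot V$ increases during steps 1 and 2.
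* At $y=(G,-h')$ with $0\le h'\le h$, we have $\mathbf e\cdot V(y)\ge G^2\cos\chi>1$. So the walls $\zeta_i$ hold during steps 3 and 4, with slack bounded below as $\nu\to0$.
* We have $\zeta_i'\cdot H(Y)\zeta_j'=|Y|\cos((i-j)\omega)>0$. At the same points $y=(G,-h')$,
$$
|y|\;\mathbf n\cdot H(y)\mathbf t=\chi|y|^2-(G-\chi h')h'\ge\chi G^2-Gh>0 .
$$
So each $\zeta_i'\cdot V$ increases during step 3 and the move along $\mathbf t$. It gains a slack bounded below, which the last move, of length $O(\nu)$, cannot remove.

This proves (S2) at $x=0$. It also proves (S3), since $\zeta_J$ is parallel to $\mathbf e$. All moves have positive length, and each ordinary wall is left with positive derivative. Hence (S1) and (S2) extend to small $|x|$, and the map is smooth.

It remains to follow the perturbation $\mathbf e$ through the projections as $\nu\to0$. Each projection in step 1 turns it by $\omega$ and shortens it by the factor $\cos\omega$, in the metric $H(\mathbf e)$. The result is $\sqrt2\cos^J(\omega)\,\mathbf f$. Step 2 leaves it unchanged. Step 3 turns it into

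$$
\sqrt2\cos^{2J-1}(\omega)\,\big(\cos\omega\ \mathbf n/N+\sin\omega\ \mathbf f\big).
$$

Step 4 keeps only the $\mathbf e'$ component. Thus $\Gamma_A\to G$ and $A'(0)\to\lambda_0\cos^{2J}\omega$. Since $\cos^{2J}\omega\to1$ as $J\to\infty$, the lemma follows from (4) by taking $J$ large and then $\nu$ small. ∎

**Lemma 5 (fold).** *There is a stage in $\mathbb R^2$ with growth $\Gamma_B\in(3,3.5)$ and map $B(x)=\kappa|x|+O(x^2)$, where $0<\kappa<1/4$. The map is smooth on each side of $0$, up to and including $0$.*

*Proof.* Let $\mathbf e=(1,0)$ and $\mathbf f=(0,1)$. The ordinary walls are

$$
(1,1)\cdot V\ge1,\qquad (2,-1)\cdot V\ge7\sqrt{10}.
$$

For $x=0$ they give $y_1=(1,0)$ and $y_2=(3,-1)$. Let $\mathbf e'$ be $y_2/|y_2|$ turned clockwise by a small angle $\nu$. The closing normal $\zeta$ is $\mathbf e'$ turned clockwise by $\pi/2$. The last move has length $\sqrt{10}\sin\nu$.

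The quantities $\mathbf e\cdot V$ and $(1,1)\cdot V$ have positive derivative along the first two moves, because all scalar products arising from (3) are positive. The slack they gain survives the short last move. As $\nu\to0$ we have $\zeta\to(-1,-3)/\sqrt{10}$ and $(2,-1)\cdot H(y_2)\zeta\to1$, so $(2,-1)\cdot V$ increases along the last move. This gives (S1)–(S3), with $\Gamma_B\to\sqrt{10}$.

The second move conserves $\iota=(1,2)\cdot y$, so the end of the chain is a smooth function of $\iota(y_1)$. For $x\ge0$ the first wall does not act, and $\iota=1+x$. For $x<0$, using $H(\mathbf e)=\operatorname{diag}(2,1)$, we find $s_1=-\frac23x+O(x^2)$ and

$$
\iota=1+x+3s_1=1-x+O(x^2).
$$

The boundary of the second wall at $y_2$ has normal $H(y_2)(2,-1)\propto(41,-17)$, and hence tangent $(17,41)$. Along this tangent, $\iota$ changes at rate $99$ and $\ln|y|$ at rate $1$. The exit radius is therefore

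$$
\Gamma_B\big(1+\kappa(\iota-1)+O((\iota-1)^2)\big), \tag{5}
$$

with $\kappa\to1/99$ as $\nu\to0$. ∎

We also use a *readout*, consisting of the single wall $\mathbf f\cdot V\ge1$ with $\mathbf f\perp\mathbf e$. Its chain from $(1+x)\mathbf e$ satisfies $\mathbf e\cdot V\ge(1+x)^2$. It ends at an angle $\varphi(x)$ from $\mathbf e$ given by $(1+x)^2\sin\varphi=\cos^2\varphi$. In particular $\varphi'(0)\neq0$.

### A.3 Construction of the distribution

From now on, all walls are normalized to have unit normals.

**Constants.** Fix an integer $m$ with $1<\kappa\lambda^m<2$. By (S2) and (S3), there is $\varsigma\in(0,1)$ such that in both stages

$$
(1-\varsigma)\,\Gamma^2\,\zeta\cdot\mathbf e'>b+\varsigma \tag{6}
$$

for every ordinary wall and for $(\zeta,b)=(\mathbf e,1)$. In the fold we require (6) also for $(-\mathbf f,0)$, which is possible because $\mathbf f\cdot\mathbf e'<0$.

For small $\varepsilon>0$ define

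$$
\tilde B(x)=\frac{1+B(x)}{1+\kappa\varepsilon/2}-1,\qquad T=A^m\circ\tilde B ,
$$

where powers of maps denote iterates. For $|x|\le2\varepsilon$,

$$
T(x)=\kappa\lambda^m\big(|x|-\varepsilon/2\big)+O(\varepsilon^2),\qquad |T'(x)|=\kappa\lambda^m+O(\varepsilon)\quad(x\neq0).
$$

Fix $\varepsilon$ so small that the following hold.

* $T$ maps $[-\varepsilon,\varepsilon]$ into itself.
* For $|x|\le2\varepsilon$, properties (S1) and (S2) hold, and $\mathbf e\cdot V\ge1-\varsigma/2$ along all chains, including that of the readout.
* On $[-2\varepsilon,2\varepsilon]$ we have $1<\inf|T'|\le\sup|T'|<2$, $1<A'\le\lambda^{5/4}$ and $\varphi'\ne0$.
* For every $j$,
$$
\tfrac12\lambda^j\le(A^j)'(x)\le2\lambda^j\qquad\text{when }|x|\le\tfrac12\varepsilon\lambda^{-j}. \tag{7}
$$

Property (7) follows by induction on $j$. The earlier iterates satisfy $|A^i(x)|\le\varepsilon\lambda^{i-j}$, so

$$
\lambda^{-j}(A^j)'(x)=\prod_{i<j}\big(1+O(\varepsilon\lambda^{i-j})\big)=1+O(\varepsilon).
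$$

Finally, fix an integer $C_1$ with $\lambda^{C_1}\ge16$ and $(\lambda^2/\Gamma_A)^{C_1}\ge8\Gamma_A^m$. All these constants are absolute. The remaining parameter is a large integer $L$, and we put

$$
L_1=C_1L,\qquad R=\lambda^{L_1}/\varepsilon .
$$

**Sequence of stages.** To use a stage *at scale $\rho$*, replace each ordinary wall by $\zeta\cdot v\ge b\rho^2$ and each closing wall by $\zeta\cdot v\ge1$. The readout wall counts as ordinary.

Stage $0$ is a *seed* at scale $\rho_0=R$, in a plane with basis $\mathbf e,\mathbf f$. It consists of the ordinary walls $-\mathbf f\cdot v\ge1$ and $\mathbf e\cdot v\ge R^2$, followed by the last two walls of the fold. After the seed come:

1. $L_1$ amplifiers;
2. $L$ blocks, each made of a fold followed by $m$ amplifiers;
3. the readout.

The entry vector $\mathbf e_i$ of stage $i\ge1$ is the exit vector of stage $i-1$. Its space $E_i$ is spanned by $\mathbf e_i$ and fresh coordinates. Thus all closing normals are mutually orthogonal, and each is orthogonal to the spaces of all later stages.

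The ratio $\rho_{i+1}/\rho_i$ is $\Gamma_B$ after the seed, $\Gamma_A$ after an amplifier, and $\Gamma_B(1+\kappa\varepsilon/2)<4$ after a fold. The scales increase at least geometrically. By the choice of $C_1$,

$$
R\le\rho_i\le4R\,\Gamma_A^{L_1}(4\Gamma_A^m)^L=O(2^{-L}R^3). \tag{8}
$$

**Examples and probabilities.** Number all the walls in order, as $\zeta_k\cdot v\ge\beta_k$. For large $L$, every $\beta_k$ is at least $1$. Set

$$
z_k=\zeta_k/\beta_k,\qquad \pi_k\propto\beta_kR^{-7k}.
$$

To place the data on the sphere, add one coordinate and replace $z_k$ by the two points $(z_k,\pm\sqrt{1-|z_k|^2})$, each with half its probability. By uniqueness, this leaves the solution of (1) unchanged, with the added coordinate equal to zero. We ignore that coordinate below.

The dimension and the number of examples are $O(L)$. We can therefore take $L$ to be the integer part of a small constant times $d$, leaving any remaining coordinates unused. All probabilities are then at least $e^{-O(d^2)}$.

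### A.4 Control of the flow

After a constant change of time, (1) reads

$$
p=\sum_k\Lambda_k\zeta_k,\qquad \Lambda_k'=R^{-7k}u_k,\qquad\Lambda_k(0)=0 .
$$

Let $\tau_0=0$ and $\tau_k=R^{3+7k}$ for $k\ge1$. *Phase $k$* is the interval $[\tau_{k-1},\tau_k]$, except that the last phase extends to infinity. Up to time $\tau_k$,

$$
\sum_{j>k}\Lambda_j\le R^{-3}. \tag{9}
$$

On the other hand, at full rate $\Lambda_k$ would gain at least $R^3/2$ during phase $k$. By (8), this exceeds the length of every move of the scaled chains.

Define $x_i$ by $\mathbf e_i\cdot p=\rho_i(1+x_i)$ at the start of stage $i$. Let $\eta(\alpha)\in(0,1)$ solve $\eta^2(\alpha+\eta^2)=1$.

**Lemma 6.** *For large $L$, uniformly in $\alpha\in[1,2]$,*

$$
x_1=-2\kappa\,\eta(\alpha)/R+O(R^{-2}).
$$

*Suppose $|x_1|,\dots,|x_i|\le2\varepsilon$. If stage $i$ is an amplifier, then $x_{i+1}=A(x_i)+O(R^{-2})$. If it is a fold, then $x_{i+1}=\tilde B(x_i)+O(R^{-2})$. If it is the readout, then all $\Lambda_k$ stay bounded, and the limiting direction of $p$ is*

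$$
\cos\varphi(x_i)\,\mathbf e_i+\sin\varphi(x_i)\,\mathbf f+O(R^{-2}).
$$

*The implied constants do not depend on $i$ or $L$.*

*Proof.* We argue by induction on the stages. During stage $i\geq1$, work up to the first time at which one of the following conditions fails.

* **(a)** All ordinary walls of earlier stages hold strictly.
* **(b)** The components of $p$ along the closing normals of earlier stages have total squared length less than $1$.

We first follow the stage under these conditions, and then show that they never fail. The seed is treated last.

*Reduction to one stage.* Write $\rho=\rho_i$, and number the walls of the stage from $1$. Let $\ell_j$ be the increase of $\Lambda_j/\rho$ since the stage began, and put

$$
y=(1+x_i)\mathbf e_i+\sum_j\ell_j\zeta_j .
$$

Earlier ordinary walls are inactive by (a), and earlier closing normals are orthogonal to $E_i$. By (9), the projection of $p$ on $E_i$ is $\rho y+O(R^{-3})$. By (b), the rest of $p$ is $O(1)$. So, for $y$ near the chain, the projection of $v$ on $E_i$ is $\rho^2(V(y)+O(\rho^{-2}))$.

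Consequently $u_j=1$ when $\zeta_j\cdot V(y)<b_j-C\rho^{-2}$, and $u_j=0$ when $\zeta_j\cdot V(y)>b_j+C\rho^{-2}$. This includes the closing walls, with $b_j=0$. Near the chain we also have $|y|\ge\frac12$, and hence $H\succeq\frac12I$.

*One phase.* Suppose that, when the phase of wall $j$ begins, $\ell_k=s_k+O(\rho^{-2})$ for all $k<j$. By (9), $\ell_j$ starts at $O(\rho^{-2})$, and the later coefficients remain of this order throughout the phase.

By (S2) and compactness, the walls $k\le j-2$ are inactive in a fixed neighborhood of the segment $[y_{j-1},y_j]$. While $y$ stays in that neighborhood,

$$
y=y_{j-1}+(\ell_{j-1}-s_{j-1})\zeta_{j-1}+\ell_j\zeta_j+O(\rho^{-2}).
$$

For $j=1$, the term and the argument concerning wall $j-1$ are omitted.

Wall $j-1$ holds on this segment and on a short fixed prolongation beyond $y_j$. For an ordinary wall this follows from (S2), and for a closing wall from orthogonality. Since $H\succeq\frac12I$, whenever $\ell_{j-1}\ge s_{j-1}$ we have

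$$
\zeta_{j-1}\cdot V(y)\ge b_{j-1}+\tfrac12(\ell_{j-1}-s_{j-1})-O(\rho^{-2}).
$$

The nondecreasing coefficient $\ell_{j-1}$ therefore remains $s_{j-1}+O(\rho^{-2})$.

The same monotonicity, applied to wall $j$, shows that $\ell_j$ grows at full rate while it is below $s_j-O(\rho^{-2})$, and cannot pass $s_j+O(\rho^{-2})$. Thus $y$ never leaves the neighborhood, and the phase ends with $\ell_j=s_j+O(\rho^{-2})$.

A stage has a bounded number of phases. Hence $y$ stays within $O(\rho^{-2})$ of the chain and finishes within $O(\rho^{-2})$ of its endpoint. This gives the stated recursions. It also shows that, at the end of the stage, its ordinary walls hold strictly and its closing components satisfy $|\zeta\cdot p|=O(1/\rho)$. The constants do not accumulate over stages, because earlier stages entered only through (a) and (b).

*Condition (b) persists.* Let $\zeta$ be a closing normal of a stage $h<i$. By (a) and orthogonality, after stage $h$ the component $\zeta\cdot p$ changes only through its own coefficient. It can only increase, and only while $\zeta\cdot p\le1/|p|=O(1/\rho_h)$. So it remains $O(1/\rho_h)$. The sum of squares in (b) is therefore $O(R^{-2})$.

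*Condition (a) persists.* At any time in stage $i$, the estimates above give $\mathbf e_i\cdot v\ge(1-\varsigma)\rho_i^2$. We now descend through the earlier stages. Suppose $\mathbf e_{h+1}\cdot v\ge(1-\varsigma)\rho_{h+1}^2$.

The space $E_h$ is spanned by $\mathbf e_{h+1}$ and the closing normals of stage $h$. By (8), the components of $v$ along these normals are $O(\rho_i/\rho_h)=O(2^{-L}\rho_h^2)$. So every pair $(\zeta,b)$ of stage $h$ covered by (6) satisfies

$$
\zeta\cdot v\ge(1-\varsigma)\rho_{h+1}^2\,\zeta\cdot\mathbf e_{h+1}-O(2^{-L}\rho_h^2)\ge(b+\varsigma/2)\rho_h^2 .
$$

All ordinary walls of stage $h$ therefore hold with slack. For the first wall of the seed we use $\varsigma R^2/2>1$. The pair $(\mathbf e_h,1)$ supplies the hypothesis for the next step of the descent. Hence neither (a) nor (b) can fail.

*The seed.* The first phase ends with $\Lambda_1=\eta+O(R^{-3})$. The other normals of the seed have nonpositive $\mathbf f$ component, so $-\mathbf f\cdot p\ge\Lambda_1-R^{-3}$ throughout the seed. The first wall is inactive whenever $-\mathbf f\cdot p>\eta$, so the estimate on $\Lambda_1$ persists.

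The second phase ends with $\Lambda_2=R+O(1/R)$, that is,

$$
p/R=(1,-\eta/R)+O(R^{-2}).
$$

The remaining two phases are those of the fold, with $\mathbf e\cdot V\ge1$ as the preceding wall. Since $\mathbf e\cdot V$ increases along the direction $(2,-1)$, the one-phase argument applies. Here $\iota=1-2\eta/R+O(R^{-2})$, and (5) gives the formula for $x_1$. ∎

### A.5 Proof of Theorem 1

Let

$$
X(\alpha)=A^{L_1}\big(-2\kappa\,\eta(\alpha)/R\big).
$$

The derivative $\eta'$ is continuous and negative on $[1,2]$. By (7), $X$ maps $[1,2]$ monotonically into $[-\varepsilon,\varepsilon]$, and $|X'|$ lies between two positive absolute constants.

Compare the $x_i$ with the orbit obtained by dropping the error terms in Lemma 6. That orbit stays in $[-\varepsilon,\varepsilon]$. This holds inside the blocks too, because $A$ increases absolute values. After the first $L_1$ amplifiers, the difference between the two orbits is

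$$
O(R^{-2}\lambda^{5L_1/4})=O(8^{-L}).
$$

Each block at most doubles the difference and adds $O(R^{-2})$. So the difference is always $O(4^{-L})$, and the hypothesis $|x_i|\le2\varepsilon$ holds inductively. The readout receives the value

$$
T^L(X(\alpha))+O(4^{-L}). \tag{10}
$$

All the $\Lambda_k$ are monotone and bounded, so $v_\alpha$ exists. It satisfies every example, since otherwise some $\Lambda_k$ would grow linearly forever. In particular $P_d$ is separable, with margin at least $1/|v_\alpha|\ge R^{-6}=e^{-O(d)}$.

We now use the Lasota–Yorke inequality [18], in its usual iterated form. Let $T$ map a compact interval into itself, be $C^2$ on each of finitely many closed subintervals covering it, and satisfy $\inf|T'|>1$. Let $\mathcal P$ be the operator that pushes densities forward under $T$. Then there are $C<\infty$ and $r\in(0,1)$ such that

$$
\operatorname{Var}(\mathcal P^Lf)\le Cr^L\operatorname{Var}(f)+C\|f\|_1
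$$

for all $L$ and all $f$ of bounded variation. Here $\operatorname{Var}$ denotes total variation.

Apply this to our map $T$ on $[-\varepsilon,\varepsilon]$, with $f$ the indicator of the interval $X(I)$. It gives $\|\mathcal P^Lf\|_\infty=O(r^L+|I|)$. Since $|X'|$ is bounded below, every interval $W$ satisfies

$$
\big|\{\alpha\in I:\ T^L(X(\alpha))\in W\}\big|=O\big((r^L+|I|)\,|W|\big).
$$

By Lemma 6, (10) and $\varphi'\neq0$, the condition $\angle(v_\alpha,w)\le s$ confines $T^L(X(\alpha))$ to an interval of length $O(s+4^{-L})$. Choosing $c$ so that $e^{-cd}\ge\max(r^L,4^{-L})$ proves (2). ∎

### A.6 Calculations for the lazy limit

We prove Theorem 2. Split the features into their odd and even parts, $\phi(x)=\mathsf Ox+\psi(x)$, where

$$
\mathsf Ox=\frac{(w_i\cdot x,\ a_ix)_i}{\sqrt{2M}},\qquad \psi(x)=\frac{(|w_i\cdot x|,\ a_i\operatorname{sign}(w_i\cdot x)\,x)_i}{\sqrt{2M}} .
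$$

The loss is

$$
\mathcal L(\xi)=\sum_{k,\pm}\frac{\pi_k}2\,\sigma\big(1-\langle\xi,\mathsf Oz_k\pm\psi(z_k)\rangle\big).
$$

**Near orthogonality.** The quantities $\mathsf O^\top\mathsf O$ and $\mathsf O^\top\phi(x)$ are averages of $M$ independent terms, with means $I$ and $x$. Their second moments give

$$
\mathbb E\|\mathsf O^\top\mathsf O-I\|_F^2\le Cd^2/M,\qquad \mathbb E|\mathsf O^\top\phi(x)-x|^2\le Cd|x|^2/M. \tag{11}
$$

Let $\Pi$ be the orthogonal projector on the span of the $\psi(z_k)$. Changing the sign of $(a_i,w_i)$ preserves $\Pi$ and changes the sign of the $i$-th block of $\mathsf O$. Let $\mathsf O_i$ be $\mathsf O$ with all other blocks set to zero. Averaging over the signs gives

$$
\mathbb E\|\Pi\mathsf O\|_F^2=\mathbb E\operatorname{tr}\Big(\Pi\sum_i\mathsf O_i\mathsf O_i^\top\Big)\le K\,\mathbb E\max_i\frac{a_i^2+|w_i|^2}{2M}\le\frac{CK(d+\ln M)}M. \tag{12}
$$

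Let $U$ be the isometric factor in the polar decomposition of $(I-\Pi)\mathsf O$. If $\|\mathsf O^\top\mathsf O-I\|+\|\Pi\mathsf O\|$ is small, then $U$ is well defined, $\Pi U=0$, and

$$
\delta:=\|\mathsf O-U\|\le C\big(\|\mathsf O^\top\mathsf O-I\|+\|\Pi\mathsf O\|\big)\le\tfrac12 .
$$

We work on this event.

**Change of metric.** Put $\mathsf B=I+(\mathsf O-U)U^\top$. Then $\mathsf BU=\mathsf O$, $\mathsf B\psi(z_k)=\psi(z_k)$ and $\|\mathsf B-I\|\le\delta$. Hence $\mathcal L(\xi)=\mathcal L_0(\mathsf B^\top\xi)$, where $\mathcal L_0$ is the loss with $U$ in place of $\mathsf O$.

The gradient flow of $\mathcal L_0$ from zero is $Uv(t)$, where $v(t)$ is the lazy mean-field solution. The curve $\bar\xi=\mathsf B^\top\xi$ satisfies

$$
\dot{\bar\xi}\in-\partial\mathcal L_0(\bar\xi)+(\mathsf B^\top-\mathsf B^{-1})\dot\xi .
$$

Since $\partial\mathcal L_0$ is monotone and $\|\mathsf B^\top-\mathsf B^{-1}\|\le3\delta$,

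$$
|\bar\xi(t)-Uv(t)|\le3\delta\int_0^\infty|\dot\xi| . \tag{13}
$$

**Length of the trajectory.** Take $v^*$ with $|v^*|=1/\mu$ and $z_k\cdot v^*\ge1$ for all $k$. Then $\xi^*=\mathsf B^{-\top}Uv^*$ has zero loss and norm at most $D=2/\mu$.

We use three standard facts about the gradient flow of a convex function [19, Ch. III]. Its speed is the least norm of a subgradient. Its distance to a minimizer $\xi^*$ does not increase. Its speed at time $t$ is at most $|\xi(0)-\xi^*|/t$.

At a time of positive loss, let $k$ index a most probable pair among those with positive loss. Since $|\phi(\pm z_j)|\le3$ for all $j$,

$$
\frac{\pi_k}{2D}\le\frac{\langle\dot\xi,\xi^*\rangle}{D}\le|\dot\xi|\le\min\Big(3K\pi_k,\ \frac Dt\Big).
$$

The times associated with a given $k$ thus lie in $[0,2D^2/\pi_k]$. Integrating the upper bound, they contribute a length of at most $D(1+\ln(6KD))$. The total length is at most $K$ times this.

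We also have $|\xi|\le2D$ and $|v_{\rm lazy}|\ge1/\mu$. So (13) yields

$$
|\xi(\infty)-\mathsf Ov_{\rm lazy}|\le C\delta K\ln(eK/\mu)\,|v_{\rm lazy}| .
$$

**Test inputs.** Write

$$
F^M_{\rm lazy}(x)-v_{\rm lazy}\cdot x=\langle\xi(\infty)-\mathsf Ov_{\rm lazy},\phi(x)\rangle+v_{\rm lazy}\cdot(\mathsf O^\top\phi(x)-x).
$$

Using $|\phi(x)|\le3|x|$, we obtain for Gaussian $x$

$$
\frac{\mathbb E_x|F^M_{\rm lazy}(x)-v_{\rm lazy}\cdot x|}{|v_{\rm lazy}|}\le C\sqrt d\,\delta K\ln(eK/\mu)+\mathbb E_x|\mathsf O^\top\phi(x)-x| .
$$

Take $M$ as in Theorem 2, with a large enough exponent. By (11), (12) and Markov's inequality, with probability at least $1-s$ the event above holds and the right side is at most $s^2/4$. Since $v_{\rm lazy}\cdot x/|v_{\rm lazy}|$ is standard normal, the disagreement is then at most

$$
\mathbb P\big(|\mathcal N(0,1)|\le s/2\big)+s/2\le s .\qquad ∎
$$
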